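\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\deter}{\mathrm{det}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Difficulty of Monte Carlo Approximation\\
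under Coordinatewise Shape Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate $d$-variate functions in $L_1$ from function values, knowing that
their axis-parallel sections belong to a given convex cone, such as the monotone,
the convex or the $k$-monotone functions. For closed cones that contain the
constants and satisfy a mild compactness condition, and for inputs from the unit
ball of $L_q$ with $4\le q<\infty$, we decide when Monte Carlo methods avoid the
curse of dimensionality. They do so if and only if the largest linear space in the
cone does not contain the coordinates of a non-constant curve on a sphere.
If the cone is given by a linear differential inequality of order $k\ge2$, with
smooth coefficients and no term of order zero, then deterministic methods always
suffer from the curse. In this case we find a rational number $\gamma\in[1/2,1]$
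such that the Monte Carlo cost for a small fixed error is $\exp(d^\gamma)$, up to
logarithmic factors in the exponent. This holds for linear methods on bounded
inputs, and for arbitrary methods if $q=\log d$.
For $k$-monotone functions, $\gamma=1-1/(2k-2)$.
For arbitrary methods on bounded $k$-monotone functions we place the exponent
between $1-1/k$ and $1-1/(2k-2)$, which determines it for $k=2$.
\end{abstract}

\noindent\textbf{Keywords.} Monte Carlo approximation; shape constraints;
$k$-monotone functions; information-based complexity; curse of dimensionality.

\section{Introduction}\label{sec:intro}

The subject of this paper is the approximation problem
\[
 \mathrm{APP}\colon F_q^d\hookrightarrow L_1([0,1]^d),\qquad f\mapsto f,
\]
for functions that have a prescribed shape in each variable.
Let $P_r$ be the operator that averages a univariate function over the dyadic
intervals of length $2^{-r}$. By a \emph{shape constraint} we mean a closed convex
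cone $\K\subset L_2([0,1])$ that contains all constants and, for some $A,\beta>0$,
satisfies
\begin{equation}\label{eq:compact}
 \|g-P_rg\|_1\le A\,2^{-\beta r}\,\|g\|_2
 \qquad\text{for } g\in\K,\ r\in\N_0 .
\end{equation}
For $4\le q\le\infty$, the input set $F_q^d=F_q^d(\K)$ consists of the Borel
functions $f\colon[0,1]^d\to\R$ with $\|f\|_q\le1$ such that, for every $j$,
almost all sections
\[
 t\mapsto f(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_d)
\]
belong to $\K$. Our main examples are the \emph{differential constraints}
\begin{equation}\label{eq:L}
 \K_L:=\{g\in L_2\mid Lg\ge0\text{ on }(0,1)\},\qquad
 L=D^k+a_{k-1}D^{k-1}+\dots+a_1D ,
\end{equation}
where $a_l\in C^\infty([0,1])$ and derivatives are taken in the sense of
distributions. The operators $D$, $D^2$ and $D^k$ give the functions that are
monotone, convex and $k$-monotone in each variable, respectively.

An algorithm evaluates $f$ at $n$ nodes, which may be chosen adaptively, and
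returns an element of $L_1$. A Monte Carlo method $(A_n^\omega)$ is a measurable
random family of such algorithms, with error
\[
 e((A_n^\omega),F):=\sup_{f\in F}\E\|f-A_n^\omega(f)\|_1 .
\]
It is \emph{linear} if $A_n^\omega(f)=\sum_{i=1}^nf(\vx_i^\omega)\,g_i^\omega$
with nodes and functions that do not depend on $f$.
We write $e^{\deter}(n,F)$, $e^{\ran}(n,F)$ and $e^{\lin}(n,F)$ for the infimal
errors of deterministic, Monte Carlo and linear Monte Carlo methods. The least
number of function values with which such a method achieves the error $\eps$ is
denoted by $n^{\deter}(\eps,F)$, $n^{\ran}(\eps,F)$ and $n^{\lin}(\eps,F)$.
The \emph{curse of dimensionality} means that this number grows at least
exponentially in $d$ for some fixed $\eps>0$.

For bounded monotone functions, Hinrichs, Novak and Wo\'zniakowski~\cite{HNW11}
proved the curse in the deterministic setting. Kunsch~\cite{Ku19} showed that
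randomization lowers the cost to $\exp(\sqrt d)$, up to logarithmic factors in
the exponent, and no further. He names convexity and $k$-monotonicity as related
assumptions. We ask which property of a shape constraint lets Monte Carlo break
the curse, and what takes the place of $\sqrt d$.

Both answers depend only on the linear space
\[
 V:=\K\cap(-\K),
\]
which for a differential constraint is the kernel of $L$.
We call $V$ \emph{spherical} if there are finitely or countably many functions
$v_1,v_2,\ldots\in V$, not all constant, with $\sum_iv_i^2=1$ almost everywhere.
For every shape constraint and every fixed $4\le q<\infty$ we prove the dichotomy
\begin{align*}
 V\text{ not spherical}&\quad\Longrightarrow\quad
  n^{\ran}(\eps,F_q^d)\le\exp(o(d))\quad\text{for each }\eps>0,\\
 V\text{ spherical}&\quad\Longrightarrow\quad
  n^{\ran}(10^{-5},F_q^d)\ge\tfrac14\exp(c\,d/q)\quad\text{for }d\ge q,
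\end{align*}
see Theorems~\ref{thm:UB} and~\ref{thm:LBq}. The first implication also holds for
$q=\infty$.

Now consider a differential constraint of order $k\ge2$.
In Section~\ref{sec:diff} we attach to it a rational exponent
$\gamma=\gamma(L)\in[1/2,1]$, and we show that the curse is always present in the
deterministic setting. The upper bounds of Section~\ref{sec:UB} and the lower
bounds of Section~\ref{sec:LB} give, for $\eps\le\eps_0$ and $d\ge d_0$,
\begin{align}
 c\,d^\gamma\;\le\;\log n^{\lin}(\eps,F_\infty^d)
   &\;\le\;C\eps^{-2}\,d^\gamma\log d,\label{eq:main1}\\
 \frac{c\,d^\gamma}{\log d}\;\le\;\log n^{\ran}(\eps,F_{\log d}^d)
   &\;\le\;C\eps^{-2}\,d^\gamma\log d.\label{eq:main2}
\end{align}
For $k$-monotone functions we find
\[
 \gamma(D^k)=1-\frac1{2k-2},
\]
so Monte Carlo breaks the curse for every $k$, with the exponents
$\frac12,\frac34,\frac56,\dots$ for $k=2,3,4,\dots$.
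Terms of lower order can change the answer completely:
\[
 \gamma(D^3-D)=\tfrac12,\qquad\gamma(D^3)=\tfrac34,\qquad\gamma(D^3+D)=1 .
\]
For arbitrary methods on bounded inputs, we prove a lower bound with exponent
$1/2$ for every $L$ of order $k\ge2$, and with exponent $1-1/k$ for $L=D^k$.
This matches $\gamma$ for all operators of order two. For $D^k$ with $k\ge3$ a
gap remains, see Remark~\ref{rem:open}. None of these problems is weakly
tractable.

The results of Kunsch build on work of Bshouty and Tamon~\cite{BT96} and of Blum,
Burch and Langford~\cite{BBL98} on Boolean functions. Harms and
Yoshida~\cite{HY22} and Black~\cite{Bl24} treated general product measures and
functions with few alternations along increasing chains. The latter are also
called $k$-monotone, but that notion differs from ours. For univariate
$k$-monotone functions see~\cite{GKL06,Kop98}, and for jointly convex functions in
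fixed dimension see~\cite{BCDDPS26,GW17}. (Jointly convex functions form a
subclass of ours for $L=D^2$, to which our lower bounds do not apply.)
The upper bounds for monotone functions use that the influence of a variable is
controlled by a linear functional of $f$. This fails as soon as $V$ contains a
non-constant function, and we know of no earlier subexponential bound for
$F_\infty^d(\K_L)$ with $k\ge2$. Our argument uses $f^2$ as well as $f$. On a
random axis-parallel line, the first two moments of $f$ hardly depend on the
position, so the section is close to a curve on a sphere.

Throughout, $c,C,\eps_0,d_0$ and the constants in $O(\cdot)$ are positive and
depend only on $\K$, unless stated otherwise. They may change from line to line.
For a scalar or vector-valued function $v$ on $[0,1]$, with $|\cdot|$ the
Euclidean norm, we put
\[
 \var(v):=\int_0^1\Bigl|v(t)-\int_0^1v\Bigr|^2\dint t .
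\]

\section{Differential constraints and deterministic approximation}\label{sec:diff}

In this section $\K=\K_L$. The space $V=\ker L$ has dimension $k$ and consists of
smooth functions on $[0,1]$. We write $L_j$ for $L$ acting on the variable $x_j$.

\subsection{The structure of the cone}

Clearly $\K_L$ is a closed convex cone containing the constants. The next lemma
shows that it is a shape constraint, and that one linear functional controls the
distance to $V$.

\begin{lemma}\label{lem:cone}
The cone $\K_L$ satisfies~\eqref{eq:compact}. Moreover, there is a bounded
function $\varphi$ with $\int\varphi=0$ such that
\begin{equation}\label{eq:dist}
 \inf_{p\in V}\|g-p\|_1\le C\int_0^1\varphi\,g\qquad\text{for all }g\in\K_L .
\end{equation}
\end{lemma}

\begin{proof}
For $g\in\K_L$, the distribution $\nu:=Lg$ is a non-negative Radon measure on
$(0,1)$. Put $W(t):=t^k(1-t)^k$ and $\varphi:=L^*W$, with the formal adjoint
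$L^*$. Take cut-off functions $\chi_h\ge0$ with compact support in $(0,1)$ that
equal $1$ on $[h,1-h]$ and have $l$-th derivative $O(h^{-l})$. The functions
$L^*(W\chi_h)$ are uniformly bounded and tend to $\varphi$ pointwise as $h\to0$.
Fatou's lemma and dominated convergence give
\begin{equation}\label{eq:mass}
 \int W\dint\nu\le\int\varphi\,g\le C\|g\|_1 .
\end{equation}
Let $y_s\in V$ be the solution with $y_s^{(l)}(s)=0$ for $l<k-1$ and
$y_s^{(k-1)}(s)=1$, so that $|y_s(t)|\le C|t-s|^{k-1}$. Define
$G_s:=y_s\ind_{(s,1]}$ for $s\ge1/2$ and $G_s:=-y_s\ind_{[0,s)}$ for $s<1/2$.
Then $LG_s=\delta_s$ and $\|G_s\|_1\le CW(s)$. Hence
\[
 g=p+\int G_s\dint\nu(s)\qquad\text{with some }p\in V,
\]
and~\eqref{eq:dist} follows from~\eqref{eq:mass}. Taking $g=\pm1$ shows
$\int\varphi=0$.

We also obtain $\|p\|_1\le C\|g\|_1$, so the total variation of $p$ is
$O(\|g\|_1)$. The $G_s$ have uniformly bounded variation, and they vanish on
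$[h,1-h]$ unless $s\in[h,1-h]$. By~\eqref{eq:mass}, the variation of $g$ on this
interval is $O(h^{-k}\|g\|_1)$. For $r\ge1$ and $h:=2^{-\lceil r/(2k)\rceil}$ we
conclude
\[
 \|g-P_rg\|_1\le C2^{-r}h^{-k}\|g\|_1+2\sqrt{2h}\,\|g\|_2
 \le C2^{-r/(4k)}\|g\|_2 .
\]
The case $r=0$ is trivial.
\end{proof}

\subsection{The exponent -- curves close to a sphere}

Let $k\ge2$. We measure how far a curve with coordinates in $V$ can move while
staying close to the unit sphere:
\[
 \Gamma(\eta):=\sup\Bigl\{\var(v)\Bigm| J\in\N,\ v\in V^J,\ \int|v|^2=1,\
 \bigl\||v|^2-1\bigr\|_2\le\eta\Bigr\}.
\]
All functions $|v|^2$ lie in one finite-dimensional space, spanned by the products
of two elements of $V$. We will often use that all norms on this space are
equivalent.

\begin{lemma}\label{lem:theta}
The supremum is attained with $J=k$. There is a rational number $\theta\in[0,1]$
such that $c\,\eta^\theta\le\Gamma(\eta)\le C\eta^\theta$ for $0<\eta\le1$.
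We have $\theta=0$ if and only if $V$ is spherical.
\end{lemma}

\begin{proof}
Fix an orthonormal basis of $V$ whose first element is $1$. If $b_i\in\R^k$ is
the coefficient vector of $v_i$, put $Q:=\sum_ib_ib_i^{\top}$. Then $|v|^2$ depends
linearly on $Q$, and $\int|v|^2=\tr Q$ and $\var(v)=\tr Q-Q_{11}$. Every positive
semidefinite $Q$ arises with $J=k$. Thus $\Gamma(\eta)$ is the maximum of a linear
function over a compact set that is described by polynomial inequalities in
$(Q,\eta)$. By the Tarski--Seidenberg theorem, $\Gamma$ is semialgebraic.

Take $u\in V$ with $\int u=0$ and $\|u\|_2=1$. The curves
$(\sqrt{1-s},\sqrt s\,u)$ show $\Gamma(\eta)\ge c\eta$, and trivially
$\Gamma\le1$. A positive semialgebraic function on $(0,1]$ has the form
$(c+o(1))\,\eta^\theta$ as $\eta\to0$, with $c>0$ and rational $\theta$,
see~\cite{DM96}. Together with the monotonicity of $\Gamma$, this gives the
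bounds and $0\le\theta\le1$. By compactness, $\Gamma(\eta)\to\Gamma(0)$ as
$\eta\to0$. Finally, $\Gamma(0)>0$ means that $V$ is spherical, since an infinite
sequence with $\sum_i v_i^2=1$ defines a matrix $Q$ as well.
\end{proof}

H\"older estimates of this kind are familiar in semidefinite programming, see
Sturm~\cite{St00}. We define
\[
 \gamma=\gamma(L):=1-\theta/2 .
\]

\begin{proposition}\label{prop:values}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] $\gamma(D^k)=1-1/(2k-2)$.
\item[(b)] $\gamma(L)=1/2$ for every $L$ of order two, and for $L=D^3-D$.
\item[(c)] If $L$ has constant coefficients, then $\gamma(L)=1$ if and only if
its characteristic polynomial has a non-zero purely imaginary root.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $v$ be admissible for $\Gamma(\eta)$. The polynomial $|v|^2-1$ has degree
at most $2k-2$ and coefficients $O(\eta)$. Hence $|v|\le C$ on the long interval
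$[0,T]$, where $T:=\eta^{-1/(2k-2)}$. Lagrange interpolation at $k$ equidistant
points of $[0,T]$ gives $|v'|\le C/T$ on $[0,1]$. Therefore
$\Gamma(\eta)\le C\eta^{1/(k-1)}$.

For the converse we use the Butterworth polynomial~\cite{Bu30},
$B(z):=\prod_i(1-z/z_i)$, where $z_1,\dots,z_{k-1}$ are the zeros of $1+z^{2k-2}$
in the upper half-plane. For real $t$ we have $|B(t)|^2=1+t^{2k-2}$, and
$B'(0)=-\sum_i1/z_i$ has positive imaginary part. Regard
$v(t):=B(\delta t)/\|B(\delta\,\cdot)\|_2$ as a curve in $\R^2$. Then
$\||v|^2-1\|_2\le\delta^{2k-2}$, while $\var(v)\ge c\delta^2$ for small $\delta$.
Hence $\theta=1/(k-1)$.

(b) For order two, $v=b_0+b_1u$ with a fixed non-constant $u\in V$. The functions
$1,u,u^2$ are linearly independent, and the coefficient of $u^2$ in $|v|^2$ is
$|b_1|^2$. So $\var(v)=O(\eta)$. For $D^3-D$, argue in the same way with the
coefficients of $e^{2t}$ and $e^{-2t}$.

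(c) A root $\mathrm i\xi\ne0$ yields the curve $(\cos\xi t,\sin\xi t)$.
Conversely, an identity $|v|^2=1$ extends to $\R$ by analyticity. Solutions that
are bounded on $\R$ involve only roots on the imaginary axis, and they are
constant if $0$ is the only such root.
\end{proof}

\subsection{Deterministic methods -- the curse for every operator}

For lower bounds on $F_\infty^d$ it is convenient to pass to the symmetric class
\[
 H^d:=\bigl\{h\in C^\infty([0,1]^d)\bigm|
 |\partial_j^lh|\le1,\ |L_jh|\le d^{-1/2}
 \text{ for all $j$ and }0\le l<k\bigr\}.
\]

\begin{lemma}\label{lem:embed}
For each $\tau>0$ there are $c_\tau>0$ and $d_\tau$ with the following property.
If $d\ge d_\tau$ and $H\subseteq H^d$ consists of functions bounded by $a$, then
\[
 e^\star(n,F_\infty^d)\ge c_\tau\bigl(e^\star(n,H)-\tau a\bigr)
 \qquad\text{for }\star\in\{\deter,\ran,\lin\}.
\]
\end{lemma}

\begin{proof}
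Choose a smooth function $z$ such that $Lz$ is a positive constant, $\int z=0$ and
$\int z^2=\tau$. In this proof, constants may depend on $\tau$. Put
\[
 S(\vx):=\frac1{\sqrt d}\sum_{j=1}^dz(x_j),\qquad
 f_0:=\tfrac12\tanh S,\qquad\rho:=\sech^2S .
\]
Every derivative of $\tanh$ is bounded by a multiple of $\sech^2$. Hence
\[
 L_jf_0=\rho\,\Bigl(\frac{Lz}{2\sqrt d}+O(1/d)\Bigr),\qquad
 |L_j(\rho h)|\le\frac{C\rho}{\sqrt d}\quad\text{for }h\in H^d .
\]
So there is $c\in(0,1/2]$ such that $f_0+c\rho h\in F_\infty^d$ for all $h\in H^d$
and all large $d$. Also $\|1-\rho\|_1\le\int S^2=\tau$.
Given a method $A$ with error $e$ on $F_\infty^d$, approximate $h$ by
\[
 c^{-1}\bigl(A^\omega(f_0+c\rho h)-A^\omega(f_0)\bigr).
\]
This method uses $n$ values of $h$, is of the same type as $A$, and has error at
most $2e/c+\tau a$ on $H$.
\end{proof}

We will twice use the following fact. If $w_i>0$ and $|b_i|\le\delta$, then
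\begin{equation}\label{eq:lse}
 \Bigl|\frac{\mathrm d^l}{\mathrm dy^l}\log\sum_iw_ie^{b_iy}\Bigr|
 \le C_l\,\delta^l\qquad\text{for }l\ge1,\ y\in\R ,
\end{equation}
where $C_l$ depends only on $l$. Indeed, this derivative is the $l$-th cumulant of
a probability distribution on $[-\delta,\delta]$.

\begin{theorem}\label{thm:det}
For every differential constraint we have
\[
 n^{\deter}(\eps_0,F_\infty^d)>e^{d/200}\qquad\text{for }d\ge d_0 .
\]
\end{theorem}

\begin{proof}
We use a smoothed distance to the nodes, in the spirit of~\cite{HNUW14}. Let
$\vx_1,\dots,\vx_n$, with $1\le n\le e^{d/200}$, be the nodes that an algorithm on
$H^d$ uses for the zero function. Put
\[
 \Phi(\vx):=-\frac1d\log\sum_{i=1}^ne^{-|\vx-\vx_i|^2},\qquad h:=\chi\circ\Phi,
\]
where $\chi$ is smooth, vanishes on $(-\infty,0]$ and equals $1$ on
$[1/200,\infty)$. Then $h$ vanishes at the nodes. It equals $1$ outside the balls
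of radius $\sqrt d/10$ around them, each of which has volume at most
$(2\pi e/100)^{d/2}\le2^{-d}$. So $\|h\|_1\ge1/2$ for $d\ge2$.
By~\eqref{eq:lse} we have $\partial_j^l\Phi=O(1/d)$ for $1\le l\le k$, whence
$\pm ch\in H^d$. The algorithm cannot distinguish these two inputs, so
$e^{\deter}(n,H^d)\ge c/2$. Now apply Lemma~\ref{lem:embed} with $a=1$ and
$\tau=c/4$.
\end{proof}

All our lower bounds for differential constraints use only smooth functions that
satisfy $L_jf\ge0$ everywhere. They do not exploit the null sets allowed in the
definition of $F_q^d$.

\section{When Monte Carlo breaks the curse}\label{sec:UB}

Let $\K$ be any shape constraint. We use the linear Haar method of
Kunsch~\cite{Ku19} with a different index set.

Let $(\psi_\alpha)_{\alpha\in\N_0}$ be the orthonormal Haar basis of $L_2([0,1])$
in its usual order. Let $b(\alpha)$ be the number of binary digits of $\alpha$,
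with $b(0)=0$. Then $P_r$ is the orthogonal projection onto the span of the
$\psi_\alpha$ with $b(\alpha)\le r$. For $\va\in\N_0^d$ we write $\psi_{\va}$ for
the tensor product and $\tilde f(\va):=\langle f,\psi_{\va}\rangle$.
Given parameters $\mu\in(0,1]$ and $K>0$, put
\[
 \kappa(\va):=\sum_{j\colon\alpha_j\ne0}\log\frac{4^{b(\alpha_j)}}{\mu},
 \qquad I:=\{\va\mid\kappa(\va)\le K\}.
\]
With independent uniform points $\vX_i\in[0,1]^d$, the method is
\begin{equation}\label{eq:alg}
 A_n^\omega(f):=\sum_{\va\in I}
 \Bigl(\frac1n\sum_{i=1}^nf(\vX_i)\,\psi_{\va}(\vX_i)\Bigr)\psi_{\va}.
\end{equation}

Its error will be governed by a univariate quantity. We call a random element $g$
of $\K$ \emph{$(q,\eta)$-balanced} if
\[
 \E\|g\|_q^q\le1,\qquad\var(\E g)\le\eta^2,\qquad\var(\E g^2)\le\eta^2 .
\]
Here $\E g$ and $\E g^2$ are functions of $t\in[0,1]$. For $q=\infty$ the first
condition reads $\|g\|_\infty\le1$ almost surely. Define
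\[
 M_q(\eta):=\sup\{\E\var(g)\mid g\text{ is $(q,\eta)$-balanced}\}\le1 .
\]
We note that H\"older's inequality, in the form
$\|h\|_2^2\le\|h\|_1^{2/3}\|h\|_4^{4/3}$, turns~\eqref{eq:compact} into
\begin{equation}\label{eq:compact2}
 \|g-P_rg\|_2^2\le C\,2^{-2\beta r/3}\,\|g\|_4^2\qquad\text{for }g\in\K .
\end{equation}

The \emph{random section} of $f$ is obtained by choosing the direction $j$ and the
other $d-1$ coordinates independently and uniformly.

\begin{lemma}\label{lem:section}
The random section $g$ of any $f\in F_q^d$ is $(q,d^{-1/2})$-balanced.
\end{lemma}

\begin{proof}
The norm condition follows from Fubini's theorem. For $h\in L_2([0,1]^d)$, let
$h_j(t)$ be the mean of $h-\int h$ over the slice $\{x_j=t\}$. The functions
$h_j(x_j)$ are the projections of $h$ onto mutually orthogonal subspaces, so
\[
 \Bigl\|\frac1d\sum_{j=1}^dh_j\Bigr\|_2^2\le\frac1d\sum_{j=1}^d\|h_j\|_2^2
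 \le\frac{\|h\|_2^2}d .
\]
For $h=f$ the left side is $\var(\E g)$, and for $h=f^2$ it is $\var(\E g^2)$.
In both cases $\|h\|_2\le1$, because $q\ge4$.
\end{proof}

The next lemma is the key step. It passes from the cone $\K$ to the space $V$.

\begin{lemma}\label{lem:modulus}
Let $4\le q\le\infty$.
\begin{enumerate}
\item[(a)] If $V$ is not spherical, then $M_q(\eta)\to0$ as $\eta\to0$.
\item[(b)] For a differential constraint of order $k\ge2$ and $0<\eta\le1$,
\[
 M_q(\eta)\le C\,\eta^{\theta\,(1-1/(q-1))},
\]
with $C$ independent of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $g_i$ is $(q,\eta_i)$-balanced with $\eta_i\to0$ and
$\E\var(g_i)\ge c>0$. By~\eqref{eq:compact2}, the sets
$\{g\in\K\mid\|g\|_4\le R\}$ are relatively compact in $L_2$. Since
$\E\|g_i\|_4^4\le1$, the laws of the $g_i$ are tight. By the theorems of Prokhorov
and Skorokhod we may assume that $g_i\to g\in\K$ in $L_2$ almost surely. The bound
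on the fourth moments then gives $\E\|g_i-g\|_2^2\to0$. Consequently $\E g$ and
$\E g^2$ are constant, and $\E\var(g)\ge c$.

Let $\varphi$ belong to the dual cone
$\K^*:=\{\varphi\in L_2\mid\langle\varphi,h\rangle\ge0\text{ for all }h\in\K\}$.
Then $\varphi$ is orthogonal to the constants. So the non-negative random variable
$\langle\varphi,g\rangle$ has mean zero, and it vanishes almost surely. Using a
countable dense subset of $\K^*$, we obtain $-g\in\K^{**}=\K$. Hence $g\in V$
almost surely.

Let $(\xi_i)$ be an orthonormal basis of the separable space of square integrable
functions of $g$. The functions $v_i:=\E[\xi_ig]$ lie in the closed space $V$.
By Parseval's identity, $\sum_iv_i^2=\E g^2$ is constant and
$\sum_i\var(v_i)=\E\var(g)>0$. After rescaling, this shows that $V$ is spherical.

(b) Let $g$ be $(q,\eta)$-balanced. Write $g=p+h$, where $p$ is the orthogonal
projection of $g$ onto $V$. This projection has a bounded kernel, so it is bounded
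on all $L_s$, uniformly in $s\in[1,\infty]$. Lemma~\ref{lem:cone} gives
\[
 \E\|h\|_1\le C\int\varphi\,\E g\le C\|\varphi\|_2\sqrt{\var(\E g)}\le C\eta .
\]
On the product of the probability space with $[0,1]$, the functions $g$, $p$, $h$
have $L_q$-norm $O(1)$. By interpolation between $L_1$ and $L_q$, the norm of $h$
with the conjugate exponent $q'$ is $O(\bar\eta)$, where
$\bar\eta:=\eta^{1-1/(q-1)}\ge\eta$. H\"older's inequality yields
\[
 \E\|h\|_2^2\le C\bar\eta,\qquad
 \E\|g^2-p^2\|_1=\E\|h\,(g+p)\|_1\le C\bar\eta .
\]
Hence $\E p^2$ is within $O(\bar\eta)$ of a constant in $L_1$, and therefore also
in $L_2$.

Factorize the matrix of second moments of the coefficients of $p$. This gives
$v\in V^k$ with $|v|^2=\E p^2$ and $\var(v)=\E\var(p)$. We have $\int|v|^2\le1$.
After adjoining a constant coordinate that raises this integral to $1$, the curve
is admissible for $\Gamma(C\bar\eta)$. Since $\Gamma\le1$ and $\theta\le1$,
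Lemma~\ref{lem:theta} gives
\[
 \E\var(g)=\E\var(p)+\E\|h\|_2^2\le\Gamma(C\bar\eta)+C\bar\eta
 \le C\bar\eta^{\,\theta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:UB}
Let $\K$ be a shape constraint, $4\le q\le\infty$ and $0<\eps<1$.
For every $\mu\in(0,1]$ with $\mu\ge M_q(d^{-1/2})$ we have
\begin{equation}\label{eq:UB}
 n^{\ran}(\eps,F_q^d)\le n^{\lin}(\eps,F_q^d)
 \le\exp\Bigl[\frac C{\eps^2}\Bigl(1+d\mu\log\frac2\mu\Bigr)\Bigr].
\end{equation}
If $V$ is not spherical, then $n^{\lin}(\eps,F_q^d)\le\exp(o(d))$ for each fixed
$\eps$. For a differential constraint of order $k\ge2$ and $d\ge2$,
\[
 n^{\lin}(\eps,F_q^d)\le
 \exp\bigl[C\eps^{-2}\,d^{\,\gamma+(1-\gamma)/(q-1)}\log d\bigr],
\]
with $C$ independent of $q$.
\end{theorem}

\begin{proof}
There are $2^{b-1}$ indices with $b\ge1$ digits. Hence
\[
 \#I\le e^K\sum_{\va}e^{-\kappa(\va)}
 =e^K\Bigl(1+\mu\sum_{b\ge1}2^{b-1}4^{-b}\Bigr)^d\le e^{K+d\mu/2}.
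\]
Let $g$ be the random section of $f\in F_q^d$. By Parseval's identity,
\[
 \sum_{\va}\#\{j\mid b(\alpha_j)>r\}\,\tilde f(\va)^2=d\,\E\|g-P_rg\|_2^2 .
\]
By Lemma~\ref{lem:section} and~\eqref{eq:compact2}, the last expectation is at
most $\min\{\mu,C2^{-2\beta r/3}\}$. Therefore
\begin{align*}
 \sum_{\va}\kappa(\va)\,\tilde f(\va)^2
 &\le d\mu\log\frac1\mu+d\log4\,\sum_{r\ge0}\min\{\mu,C2^{-2\beta r/3}\}\\
 &\le C\,d\mu\log\frac2\mu=:K_0 .
\end{align*}
So the squares of the coefficients outside $I$ sum to at most $K_0/K$.

The set $I$ is a union of complete levels, whence
$\sum_{\va\in I}\psi_{\va}^2=\#I$ almost everywhere. The coefficient estimates
in~\eqref{eq:alg} are unbiased, and their variances sum to at most
$\#I\,\|f\|_2^2/n$. Altogether,
\[
 \bigl(\E\|f-A_n^\omega(f)\|_1\bigr)^2\le\E\|f-A_n^\omega(f)\|_2^2
 \le\frac{K_0}K+\frac{\#I}n .
\]
The choice $K:=2K_0/\eps^2$ and $n:=\lceil2\,\#I/\eps^2\rceil$
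proves~\eqref{eq:UB}. For the other two statements we use
Lemma~\ref{lem:modulus} and take, respectively,
\[
 \mu=\max\{M_q(d^{-1/2}),1/d\}
 \qquad\text{and}\qquad
 \mu=\min\{1,Cd^{\,\gamma-1+(1-\gamma)/(q-1)}\}.\qedhere
\]
\end{proof}

For $q\ge\max\{4,\log d\}$ the factor $d^{(1-\gamma)/(q-1)}$ is bounded. This
gives the upper bounds in~\eqref{eq:main1} and~\eqref{eq:main2}.

\begin{remark}[Monotone functions]
For $L=D$ the projection $p$ in the proof of Lemma~\ref{lem:modulus}(b) is
constant, so $M_\infty(\eta)\le C\eta$. Then~\eqref{eq:UB} gives the bound
$\exp(C\eps^{-2}\sqrt d\log d)$. For fixed $\eps$ this recovers the upper bound
of~\cite{Ku19}. The non-linear method used there has a better dependence on
$\eps$.
\end{remark}

\section{Limits of randomized approximation}\label{sec:LB}

\subsection{The results -- three lower bounds}

\begin{theorem}\label{thm:LBq}
Let $4\le q\le d$. For every shape constraint with spherical $V$,
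\[
 n^{\ran}(10^{-5},F_q^d)\ge\tfrac14\exp(c\,d/q).
\]
For every differential constraint of order $k\ge2$,
\[
 n^{\ran}(10^{-5},F_q^d)\ge\tfrac14\exp(c\,d^\gamma/q).
\]
In both cases $c$ is independent of $q$.
\end{theorem}

The first bound completes the dichotomy. The second one, with $q=\log d$,
completes~\eqref{eq:main2}. For bounded inputs we have the following.

\begin{theorem}\label{thm:LBinf}
Consider a differential constraint of order $k\ge2$. There are $c,\eps_0,d_0$
such that the following holds for $0<\eps\le\eps_0$ and $d\ge d_0$.
\begin{enumerate}
\item[(a)] $n^{\lin}(\eps,F_\infty^d)\ge\exp(c\,d^\gamma)$.
\item[(b)] If $s\ge2$ and $1,u,\dots,u^{s-1}\in V$ for some non-constant $u$, then
\[
 n^{\ran}(\eps,F_\infty^d)\ge
 \exp\bigl(c\min\{d,\;d^{1-1/s}\eps^{-2/s}\}\bigr).
\]
This applies with $s=2$ for every $L$, and with $s=k$ for $L=D^k$.
\end{enumerate}
\end{theorem}

\begin{remark}[No weak tractability]
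For $\eps=d^{-1/2}$, part (b) gives a cost of at least $e^{cd}$. Thus
$\log n^{\ran}(\eps,F_\infty^d)/(\eps^{-1}+d)$ does not tend to zero as
$\eps^{-1}+d\to\infty$, and the problem is not weakly tractable in the sense
of~\cite{NW08}. For order one this was shown in~\cite{Ku19}.
\end{remark}

\begin{remark}[What remains open]\label{rem:open}
For bounded $k$-monotone functions and fixed small $\eps$ we have proved
\[
 c\,d^{1-1/k}\le\log n^{\ran}(\eps,F_\infty^d)
 \le C\eps^{-2}d^{1-1/(2k-2)}\log d .
\]
The exponents agree for $k=2$, and we do not know the true exponent for $k\ge3$.
By~\eqref{eq:main1} and~\eqref{eq:main2}, a method that improves the upper
exponent would have to be non-linear, and it would have to use more of the bound
$\|f\|_\infty\le1$ than $\|f\|_{\log d}\le1$. Likewise, for $L=D^3+D$ and
$q=\infty$ we have proved the randomized curse only for linear methods.
Finally, our upper and lower bounds do not match in their dependence on $\eps$.
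\end{remark}

\subsection{The proof of the lower bound for finite $q$}\label{sec:proofq}

We prove Theorem~\ref{thm:LBq} by passing to an average case, following
Bakhvalov~\cite{Ba59}. Gaussian measures were used for such bounds by
Heinrich~\cite{He92}. To keep high moments small, we combine several Gaussian
fields in a product of the type used by Salem and Zygmund~\cite{SZ47}.

\subsubsection*{Step 1: The choice of a curve.}
Let $v\in V^J$ with $\int|v|^2=1$, and put $w:=(1,v)/\sqrt2$. We claim that the
largest eigenvalue $\lambda$ of the Gram matrix of the coordinates of $w$ satisfies
\begin{equation}\label{eq:lambda}
 \lambda\le1-\var(v)/4 .
\end{equation}
Indeed, $\lambda=\sum_i\langle w_i,\psi\rangle^2$ for some unit vector
$\psi\in L_2$. Hence $1-\lambda=(a^2+b^2)/2$, where
$a^2:=\int|v-\langle v,\psi\rangle\psi|^2$ and $b^2:=\var(\psi)$.
Since $|\langle v,\psi\rangle|\le1$, the triangle inequality gives
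$\sqrt{\var(v)}\le a+b$, and~\eqref{eq:lambda} follows.

We choose $v$, depending on $d$, in such a way that
\begin{equation}\label{eq:moments}
 \int|w|^{2s}\le\exp\Bigl(\frac{s^2}{2d}\Bigr)\qquad\text{for }s\in\N .
\end{equation}
If $V$ is spherical, take a sequence with $\sum_iv_i^2=1$ and $v_1$ non-constant,
truncate it, and normalize. If enough terms are kept, then $|w|^2\le e^{1/(2d)}$,
which implies~\eqref{eq:moments}, and $\var(v)\ge\var(v_1)>0$.

For a differential constraint, let $v\in V^k$ attain $\Gamma(c\,d^{-1/2})$. Here
$c$ is so small that
\begin{equation}\label{eq:zeta}
 \zeta:=|w|^2-1\qquad\text{satisfies}\qquad
 |\zeta^{(l)}|\le d^{-1/2}\quad\text{for }0\le l\le k .
\end{equation}
Since $\int\zeta=0$ and $(1+\zeta)^s\le e^{s\zeta}$, Hoeffding's lemma
gives~\eqref{eq:moments}. In this case $\var(v)\ge c\,d^{\gamma-1}$.

\subsubsection*{Step 2: The random input.}
Put $m:=\lceil q/2\rceil\ge2$ and $d':=\lfloor d/m\rfloor\ge d/(2q)$. Choose
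disjoint blocks $B_1,\dots,B_m$ of $d'$ coordinates each. With independent
standard Gaussian vectors $G_1,\dots,G_m$, define
\[
 Y_i(\vx):=\frac1{\sqrt8}\Bigl\langle G_i,\bigotimes_{j\in B_i}w(x_j)\Bigr\rangle,
 \qquad
 \Psi(\vx):=\prod_{i=1}^m\Bigl(1+\frac{\mathrm i\,Y_i(\vx)}{\sqrt m}\Bigr).
\]
All sections of the real and imaginary parts of $\Psi$ lie in $V\subseteq\K$.
For $s\le m$, estimate~\eqref{eq:moments} gives
$\E\int Y_i^{2s}\le(2s-1)!!\;8^{-s}e^{s/2}$. Since $\binom msm^{-s}\le1/s!$ and
$(2s-1)!!\le2^ss!$, we obtain
\[
 \E\int\Bigl(1+\frac{Y_i^2}m\Bigr)^m\le\sum_{s\ge0}\Bigl(\frac{\sqrt e}4\Bigr)^s
 \le2 .
\]
The blocks are independent, so $\E\|\Psi\|_{2m}^{2m}\le2^m$. In particular,
\begin{equation}\label{eq:Psi}
 \E\|\Psi\|_4^4\le4,\qquad\P\{\|\Psi\|_q>60\}\le1800^{-2}.
\end{equation}

\subsubsection*{Step 3: The uncertainty left by the information.}
Suppose that a method with $n\le\lambda^{-d'}/4$ function values has error $\eps$
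on $F_q^d$. We extend it arbitrarily to data that do not come from $F_q^d$, and
apply it to the real and imaginary parts of $\Psi/60$. This yields an
approximation $\hat\Psi$, based on $2n$ nodes, with
\begin{equation}\label{eq:hatPsi}
 \E\bigl[\|\Psi-\hat\Psi\|_1\,\ind\{\|\Psi\|_q\le60\}\bigr]\le120\,\eps .
\end{equation}
We enlarge the information by revealing $Y_1,\dots,Y_m$ at every node, and we
condition on this information and on $\omega$. By induction over the nodes, the
$G_i$ are then independent, and each is standard Gaussian on an affine subspace of
codimension at most $2n$. The Gram matrix of the coordinates of
$\bigotimes_{j\in B_i}w(x_j)$ has trace $1$ and norm $\lambda^{d'}$. So the
conditional variance $\sigma_i^2(\vx)$ of $Y_i(\vx)$ satisfies
\[
 \int\sigma_i^2\ge\tfrac18\bigl(1-2n\lambda^{d'}\bigr)\ge\tfrac1{16}.
\]
If $\bar Y_i$ denotes the conditional mean, the conditional variance of $\Psi$ is
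\[
 \prod_{i=1}^m\Bigl(1+\frac{\bar Y_i^2+\sigma_i^2}m\Bigr)
 -\prod_{i=1}^m\Bigl(1+\frac{\bar Y_i^2}m\Bigr)
 \ge\frac1m\sum_{i=1}^m\sigma_i^2 .
\]

\subsubsection*{Step 4: The error bound.}
Let $\Psi'$ be a conditionally independent copy of $\Psi$. By Step~3
and~\eqref{eq:Psi},
\[
 \E\|\Psi-\Psi'\|_2^2\ge\tfrac18,\qquad\E\|\Psi-\Psi'\|_4^4\le64 .
\]
H\"older's inequality gives $\E\|\Psi-\Psi'\|_1\ge32^{-3/2}>1/200$. By the
Cauchy--Schwarz inequality, the event that $\|\Psi\|_q$ or $\|\Psi'\|_q$ exceeds
$60$ contributes at most $\sqrt8\cdot\sqrt2/1800<1/400$ to this expectation.
The pairs $(\Psi,\hat\Psi)$ and $(\Psi',\hat\Psi)$ have the same law. So,
by~\eqref{eq:hatPsi}, the complementary event contributes at most $240\,\eps$.
Hence $\eps>1/96000>10^{-5}$.

Together with~\eqref{eq:lambda}, this shows
\[
 n^{\ran}(10^{-5},F_q^d)\ge\tfrac14\lambda^{-d'}
 \ge\tfrac14\exp\Bigl(\frac{d\var(v)}{8q}\Bigr).
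\]
Theorem~\ref{thm:LBq} follows from the bounds on $\var(v)$ in Step~1.\qed

\subsection{The proof of the lower bound for linear methods}

We prove Theorem~\ref{thm:LBinf}(a). Let $w\in V^{k+1}$ be the curve chosen in
Section~\ref{sec:proofq} for a differential constraint. It
satisfies~\eqref{eq:zeta} and $\lambda^d\le\exp(-c\,d^\gamma)$. We replace the
Gaussian field by a product of matrices, a device that goes back to the
Rudin--Shapiro polynomials~\cite{Ru59}.

\subsubsection*{Step 1: A bounded random input.}
Let $\Sigma_1,\dots,\Sigma_{k+1}$ be real symmetric anticommuting matrices of size
$N:=2^{k+1}$ whose squares are the identity. Such matrices are obtained as tensor
products of the two real Pauli matrices and the identity. Put
$U(t):=\sum_iw_i(t)\Sigma_i$. Then $U(t)$ has operator norm $|w(t)|$, and
$\tr(U(t)U(t'))=N\langle w(t),w(t')\rangle$. With independent, uniformly
distributed orthogonal matrices $O_0,\dots,O_d$, let
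\[
 p(\vx):=\bigl(O_0\,U(x_1)\,O_1\cdots U(x_d)\,O_d\bigr)_{11}.
\]
For a fixed matrix $M$, the mean of $O_jMO_j^\top$ is $(\tr M)/N$ times the
identity. Applying this for $j=d,\dots,0$, we get
\begin{equation}\label{eq:cov}
 \E\,p(\vx)p(\vy)=\frac1N\prod_{j=1}^d\langle w(x_j),w(y_j)\rangle .
\end{equation}
Put $T(\vx):=\sum_j\log|w(x_j)|$ and $h:=p\sech T$. We have $|p|\le e^T$, hence
$|h|\le2$. Further $L_jp=0$. For $d\ge4$ and $1\le l\le k$,
estimate~\eqref{eq:zeta} and the bound $|w^{(l)}|\le C$ give
\[
 |\partial_j^lp|\le Ce^T,\qquad|\partial_j^l\sech T|\le Cd^{-1/2}\sech T .
\]
By the product rule, $ch\in H^d$ for every realization.

We need two more properties of $h$. The integral operator with
kernel~\eqref{eq:cov} has norm $\lambda^d/N$, and $\sech T\le1$. Thus
\begin{equation}\label{eq:flat}
 \E\langle h,\psi\rangle^2\le\lambda^d\,\|\psi\|_2^2\qquad\text{for }\psi\in L_2 .
\end{equation}
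Also $2T\ge\sum_j\zeta(x_j)-1$, so $T\ge-3/2$ on a set of volume at least $3/4$,
by Chebyshev's inequality. On this set,
$\E h(\vx)^2=(e^T\sech T)^2/N\ge c$.

\subsubsection*{Step 2: The distance to a subspace.}
Let $X\subset L_1$ be a fixed space of dimension $n$. By Auerbach's lemma it has a
basis of unit vectors $g_i$ whose coefficient functionals have norm one. Then
$|g|\le\|g\|_1\sum_i|g_i|$ for all $g\in X$. The set
\[
 B:=\Bigl\{\sum_i|g_i|\le4n\Bigr\}\cap\{T\ge-3/2\}
\]
has volume at least $1/2$. A best $L_1$-approximation $g\in X$ to $h$ satisfies
$\|g\|_1\le2\|h\|_1\le4$, hence $|g|\le16n$ on $B$. Let $\Pi$ be the orthogonal
projection onto $\ind_BX\subset L_2$. Then
\[
 2\|h-g\|_1\ge\int_Bh\,(h-g)\ge\int_Bh^2-16n\,\|\Pi h\|_2 .
\]
By~\eqref{eq:flat} we have $\E\|\Pi h\|_2^2\le n\lambda^d$, and so
\[
 2\,\E\inf_{g\in X}\|h-g\|_1\ge\frac c2-16\,n^{3/2}\lambda^{d/2}.
\]
For each $\omega$, the outputs of a linear method lie in one space of dimension
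$n$. By Fubini's theorem, $e^{\lin}(n,H^d)\ge c$ for $n\le\exp(c\,d^\gamma)$ and
large $d$. Lemma~\ref{lem:embed}, with $a=1$ and $\tau=c/2$, finishes the
proof.\qed

\subsection{The proof of the lower bound for arbitrary methods on bounded inputs}

We prove Theorem~\ref{thm:LBinf}(b). We need many smooth bumps with disjoint
supports that together fill a fixed proportion of the cube. Like the hard
instances of~\cite{BBL98,Ku19}, they are built at random. The mechanism is that of
the random energy model~\cite{De81} at low temperature: a sum of independent
exponentials is often dominated by a single term.

Note that $s\le k$. After an affine change of $u$ we have $\int u=0$ and
$\|u\|_\infty=1$. Let $2\varkappa>0$ be the measure of $\{|u|\ge1/2\}$. For an
amplitude $a\in[d^{-1/2},1]$, put
\begin{gather*}
 \delta:=(a\sqrt d)^{-1/s}\le1,\qquad\Delta:=d\delta^2\ge\sqrt d,\\
 m:=\Bigl\lfloor\frac{\varkappa\Delta}{25000}\Bigr\rfloor,\qquad
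 N:=\Bigl\lfloor\frac1{20}\exp\Bigl(\frac{32m^2}\Delta\Bigr)\Bigr\rfloor .
\end{gather*}
For large $d$ we have $m\ge1$ and $\log N\ge c\Delta$.

\subsubsection*{Step 1: The bumps.}
Let $\xi_{ij}$, for $i\le N$ and $j\le d$, be independent and uniform on $[-1,1]$.
Define
\[
 Z_i(\vx):=\delta\sum_{j=1}^d\xi_{ij}\,u(x_j),\qquad
 \pi_i:=\frac{e^{Z_i}}{\sum_{i'}e^{Z_{i'}}},\qquad h_i:=\chi\circ\pi_i ,
\]
where $\chi\colon[0,1]\to[0,1]$ is smooth, vanishes on $[0,0.6]$ and equals $1$ on
$[0.7,1]$. The supports of the $h_i$ are disjoint, because $\sum_i\pi_i=1$.

As a function of $x_j$, the bump $h_i$ has the form $\phi(u(x_j))$. By
\eqref{eq:lse}, applied to $\log\pi_i$, and the chain rule, we have
$|\phi^{(l)}|\le C\delta^l$ for $l\le k$. Subtract from $\phi$ its Taylor
polynomial of degree $s-1$ at zero. This polynomial in $u$ is annihilated by $L$,
and on $[-1,1]$ the remainder and its first $k$ derivatives are $O(\delta^s)$.
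Hence $|L_jh_i|\le C\delta^s=C/(a\sqrt d)$. For a suitable constant $c_0>0$ we
conclude that
\[
 H:=\Bigl\{c_0\,a\sum_{i=1}^N\sigma_ih_i\Bigm|\sigma_i\in\{-1,1\}\Bigr\}
 \subseteq H^d .
\]

\subsubsection*{Step 2: The distribution of $Z_i$ at a fixed point.}
Call $\vx$ \emph{regular} if $|u(x_j)|\ge1/2$ for at least $\varkappa d$ indices
$j$. For large $d$, the regular points have volume at least $1/2$. Fix such a
point. The $Z_i(\vx)$ are independent and have a common symmetric log-concave
density. Therefore
\[
 \Lambda(z):=-\log\P\{Z_i(\vx)>z\}
\]
is convex and non-decreasing, with $\Lambda(0)=\log2$.

From the indices with $|u(x_j)|\ge1/2$, form $m$ disjoint groups of at least
$\varkappa d/(2m)$ elements. The contribution of one group to $Z_i(\vx)$ is
symmetric and has variance at least $\varkappa\Delta/(24m)\ge32^2$. Its fourth
moment is at most three times its squared variance. By the Paley--Zygmund
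inequality, it exceeds $16$ with probability at least $3/32>e^{-3}$. The remaining
indices give a non-negative contribution with probability at least $1/2$. So
$\Lambda(16m)\le4m$, and by convexity
\begin{equation}\label{eq:hazard}
 \Lambda(z)-\Lambda(z')\le\tfrac12(z-z')\qquad\text{for }z'\le z\le8m .
\end{equation}
On the other hand, Hoeffding's inequality gives
$\Lambda(8m)\ge32m^2/\Delta\ge\log(20N)$.

\subsubsection*{Step 3: One term dominates.}
The variables $U_i:=\exp(-\Lambda(Z_i(\vx)))$ are independent and uniform on
$[0,1]$. Let $\mathcal E_i(\vx)$ be the event that
\[
 \frac1{20N}<U_i\le\frac1{10N},\qquad
 U_{i'}>\frac1N\ \text{ for all }i'\ne i,\qquad
 \sum_{i'\ne i}(NU_{i'})^{-2}\le2 .
\]
Given $U_{i'}>1/N$, the variable $(NU_{i'})^{-2}$ has mean $1/N$. Markov's
inequality therefore shows
\[
 \P(\mathcal E_i(\vx))\ge\frac1{20N}\Bigl(1-\frac1N\Bigr)^{N-1}\cdot\frac12
 \ge\frac1{40eN}.
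\]
On this event we have $Z_{i'}<Z_i<8m$ for $i'\ne i$. So~\eqref{eq:hazard} gives
\[
 \sum_{i'\ne i}e^{Z_{i'}-Z_i}\le\sum_{i'\ne i}\Bigl(\frac{U_i}{U_{i'}}\Bigr)^2
 \le\frac1{50},
\]
and hence $h_i(\vx)=1$. Moreover $Z_i(\vx)>0$, and~\eqref{eq:hazard} with $z'=0$
yields $Z_i(\vx)\ge2\log(5N)$.

Let $B_i$ be the set of regular points $\vx$ for which $\mathcal E_i(\vx)$ occurs.
By Fubini's theorem, we can fix the $\xi_{ij}$ in such a way that
\[
 \sum_{i=1}^N\vol(B_i)\ge\frac1{80e}>0.004 .
\]
For these fixed $\xi_{ij}$, Hoeffding's inequality in the variable $\vx$ gives
\[
 \vol(B_i)\le\vol\{Z_i\ge2\log N\}\le\exp\bigl(-2(\log N)^2/\Delta\bigr)
 \le e^{-c_1\Delta}
\]
with a constant $c_1>0$.

\subsubsection*{Step 4: The error bound.}
Choose the signs $\sigma_i$ independently and uniformly. Each function value
reveals at most one sign, and the signs that have not been revealed remain
uniform. For each of them, any output has an average error of at least
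$c_0a\vol(B_i)$ on $B_i$. By Bakhvalov's argument,
\[
 e^{\ran}(n,H)\ge c_0a\,\bigl(0.004-ne^{-c_1\Delta}\bigr).
\]
The functions in $H$ are bounded by $c_0a$. Lemma~\ref{lem:embed} with
$\tau=0.001$ provides $\eps_0>0$ such that, for large $d$,
\[
 e^{\ran}(n,F_\infty^d)>\eps_0\,a\qquad\text{whenever }n\le e^{c_1\Delta/2}.
\]
For $\eps\le\eps_0$ we take $a:=\max\{\eps/\eps_0,d^{-1/2}\}$. Then
$\Delta=\min\{d,\,d^{1-1/s}(\eps_0/\eps)^{2/s}\}$, which completes the proof.\qed

\end{document}
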